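\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb,theorem}
\usepackage[margin=2.4cm]{geometry}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\operatorname{\mathbb{E}}}
\newcommand{\PP}{\operatorname{\mathbb{P}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vare}{\varepsilon}
\newcommand{\hW}{\widehat{W}}
\newcommand{\proofend}{\hfill\mbox{$\Box$}\medskip}

\numberwithin{equation}{section}
\theoremstyle{change} \theorembodyfont{\em}
\newtheorem{Thm}{Theorem.}[section]
\newtheorem{Pro}[Thm]{Proposition.}
\theorembodyfont{\rm}
\newtheorem{Rem}[Thm]{Remark.}

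\begin{document}

\begin{center}
{\bfseries\Large Exact rates and a quenched threshold for critical aggregation of random coefficient AR(1) and INAR(1) processes}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We sum, over $N$ independent copies and $n$ time steps, either a stationary AR(1) process with Gaussian innovations or a conditionally centered stationary INAR(1) process with Poisson innovations. The random coefficient has density $\psi(x)(1-x)$, $x\in(0,1)$, where $\psi$ has a finite positive limit at $1$. In this critical case Ned\'enyi and Pap found Brownian iterated limits. For any fixed finite set of times, and with no condition linking $N$ and $n$, we determine the leading error term in total variation (after adding uniform noise of unit width in the integer-valued model). The distance from the closest normal law is of exact order $1/\log N$ when $N\log N=O(n^2)$, and we find its exact order in all other regimes. For the INAR(1) model a second transition occurs at $N\asymp n^3\log n$. For nondecreasing $n=n_N\to\infty$ we also prove that the invariance principle holds conditionally on almost every sequence of coefficients if and only if
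$\sum_N\min\{(N\log N)^{-1},\,n_N^2(N\log N)^{-2}\}<\infty$.
\end{abstract}

\section{Introduction}

A sum of many short memory series can have long memory when their parameters vary from one series to another. This observation goes back to Robinson \cite{Rob} and Granger \cite{Gra}, who worked with AR(1) processes having a random coefficient. When the series are also summed over time, the limit may depend on how the number of series compares with the time scale. The purpose of this paper is to find out, on the boundary between short and long memory, exactly how accurate the Brownian approximation is, and when it remains valid for a frozen sample of coefficients.

We write $\ZZ_+$, $\NN$ and $\RR_+$ for the non-negative integers, the positive integers and the non-negative reals, and $\wedge$, $\vee$ for minimum and maximum. The relation $f\asymp g$ means that $f/g$ stays between two positive constants. The coefficient $\alpha$ has density
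\begin{equation}\label{density}
 \psi(a)(1-a)^\beta,\quad a\in(0,1),\qquad \lim_{a\uparrow1}\psi(a)=\psi_1\in(0,\infty),
\end{equation}
with $\beta>-1$ and $\psi$ integrable. Given independent copies $(\alpha^{(j)},X^{(j)})$, $j\in\NN$, of $\alpha$ and of a process $X=(X_k)_{k\in\ZZ_+}$, we study
\begin{equation}\label{sums}
 S^{(N,n)}_t:=\sum_{j=1}^N\sum_{k=1}^{\lfloor nt\rfloor}\bigl(X^{(j)}_k-\EE(X^{(j)}_k\,|\,\alpha^{(j)})\bigr),\qquad t\in\RR_+ .
\end{equation}

In the first model, $X$ is, given $\alpha$, the stationary solution of
\begin{equation}\label{AR}
 X_k=\alpha X_{k-1}+\vare_k,\qquad k\in\NN,
\end{equation}
with centered i.i.d.\ innovations of variance $\sigma^2>0$. Pilipauskait\.e and Surgailis \cite{PilSur} obtained iterated and simultaneous limits of \eqref{sums} for $\beta\ne1$. Their results were extended to infinite variance by Pilipauskait\.e, Skorniakov and Surgailis \cite{PilSkoSur}, where the corresponding boundary case is again excluded.

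In the second model, $X$ is, given $\alpha$, the stationary solution of
\begin{equation}\label{INAR}
 X_k=\sum_{i=1}^{X_{k-1}}\xi_{k,i}+\vare_k,\qquad k\in\NN,
\end{equation}
where the $\xi_{k,i}$ are Bernoulli with mean $\alpha$, the $\vare_k$ are Poisson with mean $\lambda>0$, and all these variables and $X_0$ are conditionally independent. Barczy, Ned\'enyi and Pap found the iterated limits for $\beta\neq1$ in \cite{BarNedPap}, and simultaneous limits for $\beta\in(-1,0]$, under growth conditions, in \cite{BarNedPap2}.

The case $\beta=1$ was treated by Ned\'enyi and Pap \cite{NedPap}, with Gaussian innovations in \eqref{AR}. Put $\kappa:=2\lambda$ for \eqref{INAR} and $\kappa:=\sigma^2$ for \eqref{AR}. They proved that the finite dimensional distributions of $S^{(N,n)}$ converge to those of a standard Wiener process after division by $(\kappa\psi_1Nn\log n)^{1/2}$ if $N\to\infty$ first, and after division by $(\frac12\kappa\psi_1Nn\log N)^{1/2}$ if $n\to\infty$ first. The limit theorems just listed carry no rate of convergence, and they average over the coefficients.

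From now on $\beta=1$, and the innovations in \eqref{AR} are Gaussian. These are the assumptions of \cite{NedPap}; we need no further smoothness of $\psi$. Let
\begin{equation}\label{Lrho}
 L:=\log(n\wedge\sqrt N),\qquad \rho:=\psi_1NL/n^2 .
\end{equation}
We strengthen the theorems of \cite{NedPap} in two directions.

First, for a fixed finite set of times, we expand the density of the normalized increments in $L^1$ as $N\wedge n\to\infty$, at any relative speed. (In the INAR(1) model, uniform noise of unit width is added to the increments before normalizing.) The total variation distance from the \emph{closest} normal law turns out to have the following exact order, and the leading constants are identified too.
\begin{center}
\renewcommand{\arraystretch}{2.1}
\begin{tabular}{l|c|c}
 regime & AR(1) & INAR(1)\\ \hline
 $\rho=O(1)$, i.e., $N\log N=O(n^2)$ & $\dfrac1{\log N}$ & $\dfrac1{\log N}$\\
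 $\rho\to\infty$ and $N=O(n^3\log n)$ & $\dfrac{n^2\log\rho}{N(\log n)^2}$ & $\dfrac{n^2\log\rho}{N(\log n)^2}$\\
 $N/(n^3\log n)\to\infty$ & $\dfrac{n^2\log\rho}{N(\log n)^2}$ & $\dfrac{\sqrt n}{\sqrt N(\log n)^{3/2}}$
\end{tabular}
\end{center}
Thus a limit that is Brownian in every regime hides one transition in the AR(1) model and two in the INAR(1) model. If the approximating law has to come from a multiple of the Wiener process, and at least two times are involved, then the exact order is $1/L$ throughout. We do not treat rates on the path space.

Second, for nondecreasing $n=n_N\to\infty$, we give a necessary and sufficient condition for the quenched invariance principle, that is, for functional convergence given almost every sequence $(\alpha^{(j)})_{j\in\NN}$. It holds for $n_N=\lfloor\sqrt N\rfloor$ and fails for $n_N=N$.

Both phenomena have relatives for a single i.i.d.\ sequence. For densities with cubic tails, Kuske and Keller \cite{KusKel} obtained a logarithmic rate of normal approximation with an implicitly defined scaling. B\"orgers and Greengard \cite{BorGre} proved logarithmic lower bounds, and pointed out that the natural scaling costs an iterated logarithm. Our regime $\rho\to0$ is the analogue of this situation. The quenched dichotomy is modeled on the failure of the strong law for infinite means (Feller \cite{Fel}) and on its restoration when the largest term is controlled (Diamond and Vaaler \cite{DiaVaa}). Quenched central limit theorems for purely contemporaneous aggregation appear in Ferm\'{\i}n \cite{Fer}. Our tools include an operator expansion in the style of Bergstr\"om \cite{Ber} and Trotter \cite{Tro}, applied to random covariance matrices, and the classical Fourier proof of lattice Edgeworth expansions \cite{BhaRao}.

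\section{Aggregation of randomized INAR(1) processes with Poisson innovations}\label{secINAR}

Let $X$ be given by \eqref{INAR}. Its conditional covariance at lag $k$, given $\alpha=a$, is $\gamma(a)a^k$ with $\gamma(a)=\lambda/(1-a)$. In particular,
\begin{equation}\label{gamma}
 (1-a)\gamma(a)\asymp1\ \text{ on }(0,1),\qquad \lim_{a\uparrow1}(1-a)\gamma(a)=\kappa/2 .
\end{equation}
Unless stated otherwise, limits are taken as $N\wedge n\to\infty$, and estimates hold for large $N\wedge n$. We abbreviate $x=1-a$, $u=nx$ and $x_j=1-\alpha^{(j)}$; under an expectation sign, $a=\alpha$. Put
\[
 \tau(a):=\gamma(a)\frac{1+a}{1-a},\qquad u_0:=1\vee\rho^{-1/2},\qquad
 b^2=b_{N,n}^2:=Nn\EE\bigl(\tau(\alpha)\one_{\{u\ge u_0\}}\bigr).
\]
Since $x^2\tau(a)\to\kappa$ as $a\uparrow1$ and $\log(n/u_0)=L+O(\log L)$, we have
\begin{equation}\label{b}
 b^2\sim\kappa\psi_1NnL=\kappa\rho n^3 .
\end{equation}
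The two error scales are
\[
 \delta:=\frac{1+\log(1\vee\rho)}{(1\vee\rho)L}\le\frac1L,\qquad
 \delta':=\frac1{L\sqrt{n(1\vee\rho)}} .
\]

Fix $0=t_0<t_1<\dots<t_d$. Let $J_r:=(t_{r-1},t_r]$, $I_r:=\{k\in\NN:k/n\in J_r\}$, $h_r:=t_r-t_{r-1}$, $h:=(h_1,\dots,h_d)^\top$ and $D:=\operatorname{diag}(h_1,\dots,h_d)$. Constants $c,C>0$ may depend on these times and on the model. Let
\[
 U:=\bigl(S^{(N,n)}_{t_r}-S^{(N,n)}_{t_{r-1}}\bigr)_{r=1}^d .
\]
Given the coefficients, $U$ lives on a translate of $\ZZ^d$. We therefore take an independent vector $\Upsilon$, uniform on $[-\frac12,\frac12]^d$, and denote by $p_{N,n}$ the density of $(U+\Upsilon)/b$.

The norm of $L^1(\RR^d)$ is written $\|\cdot\|$, and all expansions of functions are meant in this norm. For two densities, half of their $L^1$ distance is the total variation distance. Symmetric matrices carry the trace norm $|\cdot|$ and the positive semidefinite order. The centered normal density with covariance $Y$ is $\phi_Y$, so $\phi_D$ is the density of the Wiener increments. The derivative of $Y\mapsto\phi_Y$ in the direction $H$ is $\cL_H\phi_Y$, where $\cL_H:=\frac12\sum_{r,s}H_{rs}\partial_r\partial_s$. For fixed $c>0$, the $L^1$-valued map $Y\mapsto\phi_Y$ has bounded derivatives of every order on $\{Y\ge cD\}$, because there $\phi_Y$ is the convolution of $\phi_{cD}$ with a probability measure.

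One copy with coefficient $a$ contributes to $U/b$ the covariance matrix $W=W(a)$,
\[
 W_{rs}(a):=\frac{\gamma(a)}{b^2}\sum_{k\in I_r}\sum_{\ell\in I_s}a^{|k-\ell|}.
\]
We set
\[
 w:=\tr W,\qquad \hW:=\frac{W}{1\vee w},\qquad \omega:=\frac{n\tau(a)}{b^2},\qquad
 M:=N\EE\hW,\qquad \Gamma:=\sum_{j=1}^NW(\alpha^{(j)}).
\]
Thus $\Gamma$ is the (positive definite) conditional covariance matrix of $U/b$. By \eqref{gamma}, \eqref{b} and convergence of Riemann sums, for fixed $u>0$,
\begin{equation}\label{Q}
 \rho\,W(1-u/n)\to\frac{Q(u)}{2u},\qquad\text{where}\quad
 Q_{rs}(u):=\int_{J_r}\int_{J_s}\ee^{-u|y-y'|}\,\dd y\,\dd y' .
\end{equation}
Finally, fix $\bar x\in(0,1)$ such that $\psi(1-x)\le2\psi_1$ for $x\le\bar x$. For integrable $f$,
\begin{equation}\label{subst}
 N\EE\bigl(f(\alpha)\one_{\{x\le\bar x\}}\bigr)
 =\frac\rho L\int_0^{n\bar x}f\Bigl(1-\frac un\Bigr)\frac{\psi(1-u/n)}{\psi_1}\,u\,\dd u .
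\end{equation}

We begin with three propositions. The first two use nothing about the model except \eqref{gamma}.

\begin{Pro}\label{estimates}
\textup{(i)} Uniformly in $a\in(0,1)$,
\[
 w\asymp\frac{1\wedge u}{\rho u^2}\asymp\frac{1\wedge nx}{x^2NL},\qquad
 \omega\asymp\frac1{\rho u^2},\qquad W=\omega\bigl(D+O(1/u)\bigr).
\]
\textup{(ii)} We have $1/N=o(\delta)$, $M=D+O(1/L)$, and $N\EE((w\wedge A)^2)\le CA\delta$ for all $A\ge1$.

\noindent\textup{(iii)} We have $\Gamma\to D$ in probability, $\PP(\Gamma\not\ge D/4)\le\ee^{-c/\delta}$, and $\PP(\tr\Gamma>A)\le C\delta/A$ for all $A\ge1+4t_d$. The constants do not depend on $A$.
\end{Pro}

\noindent{\bf Proof of Proposition \ref{estimates}.}
(i) Since $\sum_{i=0}^{m-1}a^i\asymp m\wedge x^{-1}$, we have $\sum_{k,\ell\in I_r}a^{|k-\ell|}\asymp n(n\wedge x^{-1})$. The same sum equals $nh_r(1+a)/x+O(x^{-2})$, while the sum over $I_r\times I_s$, $r\ne s$, is at most $x^{-2}$. Now use \eqref{gamma} and \eqref{b}.

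(ii) The first claim follows from $(N\delta)^{-1}\le L(1+\rho)/N=L/N+\psi_1L^2/n^2\to0$. Direct integration gives
\begin{equation}\label{ell}
 \rho\int_0^\infty\Bigl(1\wedge\frac{1\wedge u}{\rho u^2}\Bigr)^2u\,\dd u=\frac{1+\log(1\vee\rho)}{1\vee\rho},
\end{equation}
which is nonincreasing in $\rho$. If the truncation level $1$ is replaced by $A$, the left side becomes $A$ times the value of \eqref{ell} at $A\rho$. On $\{x>\bar x\}$ we have $w=O(1/(NL))$. Hence \eqref{subst} gives the third claim. Next, $N\EE(\omega\one_{\{u\ge u_0\}})=1$ by the definition of $b$, so
\[
 M-D=N\EE\bigl(\hW\one_{\{u<u_0\}}\bigr)+N\EE\bigl((\hW-W)\one_{\{u\ge u_0\}}\bigr)+N\EE\bigl((W-\omega D)\one_{\{u\ge u_0\}}\bigr).
\]
The first term has norm at most $C\rho L^{-1}\int_0^{u_0}(1\wedge(\rho u)^{-1})u\,\dd u\le C/L$. For $u\ge u_0$ we have $w\le C$, hence $|\hW-W|\le C(w\wedge1)^2$, and the second term is $O(\delta)$. The third has norm at most $CL^{-1}\int_{u_0}^\infty u^{-2}\dd u+C/(nL)\le C/L$.

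(iii) By (ii), $N\PP(w>1)\le C\delta$, and the entries of $\sum_j\hW(\alpha^{(j)})$ have variances $O(\delta)$. So $\Gamma\to D$ in probability.

Choose $B_0\ge1$ such that $W\ge\omega D/2$ for $u\ge B_0$, and let $Y_j$ be the value of $\omega\one_{\{u\ge B_0u_0\}}$ at $\alpha^{(j)}$. Then $\Gamma\ge\frac12D\sum_jY_j$. By \eqref{subst}, $N\EE Y_1=1-O(1/L)$. Also $\omega\le C(w\wedge1)$ for $u\ge u_0$, so $N\EE Y_1^2\le C\delta$. The inequality $\ee^{-y}\le1-y+y^2/2$, $y\ge0$, and the exponential Markov inequality give
\[
 \PP\Bigl(\sum_{j=1}^NY_j\le\tfrac12\Bigr)\le\exp\Bigl\{-\frac{(N\EE Y_1-1/2)^2}{2N\EE Y_1^2}\Bigr\}\le\ee^{-c/\delta}.
\]

If $\tr\Gamma>A$, then $\sum_j(w(\alpha^{(j)})\wedge A)\ge A$. As $w\wedge A\le w\wedge1+(w\wedge A)^2$, this sum has mean at most $\tr M+CA\delta\le A/2$. Its variance is at most $CA\delta$, and Chebyshev's inequality finishes the proof.
\proofend

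\begin{Pro}\label{mixture}
With $G(W):=\phi_{D+W}-\phi_D-\cL_{\hW}\phi_D$, we have $\|G(W)\|\le C(w\wedge1)^2$ and
\[
 \EE\phi_\Gamma=\phi_M+N\EE G(W)+o(\delta).
\]
\end{Pro}

\noindent{\bf Proof of Proposition \ref{mixture}.}
Take a smooth function $f_0$ from the symmetric matrices to $[0,1]$, with bounded derivatives, which equals $1$ on $\{Y\ge D/4\}$ and is supported in $\{Y\ge D/8\}$. One is obtained by mollifying the indicator of $\{Y\ge3D/16\}$. Then $F(Y):=f_0(Y)\phi_Y$ is an everywhere defined $L^1$-valued map with bounded derivatives of all orders. By Proposition \ref{estimates}(iii), $\EE\phi_\Gamma=\EE F(\Gamma)+o(\delta)$.

Let $\|f\|_{(k)}$ be the largest supremum norm of the derivatives of order $0,\dots,k$ of such a map $f$. Taylor's formula for $w\le1$, and the triangle inequality for $w>1$, give
\[
 \|f(Y+W)-f(Y)-f'(Y)\hW\|\le C\|f\|_{(2)}(w\wedge1)^2 .
\]
With $f=F$ and $Y=D$ this is the first claim. Put $\mu:=M/N=\EE\hW$ and
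\[
 \cP f(Y):=\EE f(Y+W-\mu)-f(Y),\qquad \cR f(Y):=\EE\bigl(f(Y+W)-f(Y)-f'(Y)\hW\bigr).
\]
Then $\|\cR f\|_{(0)}\le C\delta N^{-1}\|f\|_{(2)}$, and
\begin{equation}\label{PR}
 \cP f(Y)-\cR f(Y-\mu)=-\bigl(f(Y)-f(Y-\mu)-f'(Y-\mu)\mu\bigr)=O\bigl(N^{-2}\|f\|_{(2)}\bigr).
\end{equation}
Hence $\|\cP f\|_{(0)}\le C\delta N^{-1}\|f\|_{(2)}$ as well. Both operators commute with differentiation. Therefore $\|\cP^2F\|_{(0)}\le C\delta^2N^{-2}$, and $N\cR F$ is Lipschitz with constant $C\delta$.

By independence, $\EE F(\Gamma)=(I+\cP)^NF(M)$. The operator $I+\cP$ is a contraction in the supremum norm, and
\[
 (I+\cP)^N=I+N\cP+\sum_{k=0}^{N-2}(N-1-k)(I+\cP)^k\cP^2 .
\]
Together with \eqref{PR} this yields
\[
 \EE F(\Gamma)=F(M)+N\cR F(D)+O\bigl(\delta^2+N^{-1}+\delta|M-\mu-D|\bigr).
\]
The error is $o(\delta)$, $F(M)=\phi_M$, and $\cR F(D)=\EE G(W)$.
\proofend

The third proposition compares $p_{N,n}$ with the normal mixture $\EE\phi_\Gamma$. For a tensor $K$ of order three, write $K\cdot\nabla^3:=\sum K_{r_1r_2r_3}\partial_{r_1}\partial_{r_2}\partial_{r_3}$. Define
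\[
 \Theta_{r_1r_2r_3}:=\int_{J_{r_1}\times J_{r_2}\times J_{r_3}}\frac{\dd y}{\max_iy_i-\min_iy_i}\in(0,\infty),\qquad
 \Xi_3:=-\frac{\Theta\cdot\nabla^3\phi_D}{12\sqrt{2\lambda}} .
\]

\begin{Pro}\label{lattice}
We have $p_{N,n}=\EE\phi_\Gamma+o(1/L)$. If $\rho\to\infty$, then
\[
 p_{N,n}=\EE\phi_\Gamma+\delta'\,\Xi_3+o(\delta+\delta').
\]
\end{Pro}

\noindent{\bf Proof of Proposition \ref{lattice}.}
\emph{Step 1: cumulants.} We use the usual infinite server description of the model. Given $\alpha=a$, the numbers of individuals present exactly at the times $i,\dots,i+\ell-1$, where $i\in\ZZ$ and $\ell\in\NN$, are independent Poisson variables with means $\lambda xa^{\ell-1}$, and $X_k$ counts those present at time $k$. Hence $(\sum_{k\in I_r}X_k)_{r=1}^d$ is compound Poisson, with a L\'evy measure $\Pi_a$ on $\ZZ_+^d$. Individuals with $\ell=1$ show that $\Pi_a(\{e_r\})\ge\lambda x|I_r|$ for each unit vector $e_r$. The mean number of individuals present at both times $k\le k'$ is $\lambda a^{k'-k}/x$. So the cumulants are
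\begin{equation}\label{cum}
 \int z_{r_1}\cdots z_{r_p}\,\Pi_a(\dd z)=\frac\lambda x\sum_{k_1\in I_{r_1},\dots,k_p\in I_{r_p}}a^{\max_ik_i-\min_ik_i}.
\end{equation}
Summing over the minimum and the range of the indices, we see that for $p\ge2$ the $p$th cumulant of a sum of $m$ consecutive terms $X_k$ is at most
\begin{equation}\label{cumbound}
 C_p\frac mx\sum_{i=0}^{m-1}(i+1)^{p-2}a^i\le C_p'\frac mx\,(m\wedge x^{-1})^{p-1}.
\end{equation}
By Proposition \ref{estimates}(i) it follows that
\begin{equation}\label{moments}
 \int|z/b|^p\,\Pi_a(\dd z)\le C_p\Bigl(\frac{n\wedge x^{-1}}b\Bigr)^{p-2}w(a),\qquad p=2,3,\dots
\end{equation}
Let $K(a)$ be $b^{-3}$ times the tensor \eqref{cum} with $p=3$, and put $K:=\sum_{j\le N}K(\alpha^{(j)})$.

\emph{Step 2: a conditional expansion.} Fix $A\ge1+4t_d$ and let
\[
 \Omega_A:=\Bigl\{\min_{j\le N}x_j\ge N^{-4/5},\ \Gamma\ge D/4,\ \tr\Gamma\le A\Bigr\},\qquad \eta:=\frac{n\wedge N^{4/5}}b .
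\]
Note that $1/b\le\eta\le\sqrt nN^{2/5}/b\le CN^{-1/10}$. In this step we condition on coefficients belonging to $\Omega_A$, and constants may depend on $A$. Let $\chi$ be the conditional characteristic function of $U/b$. Put $g:=\phi_\Gamma-\frac16K\cdot\nabla^3\phi_\Gamma$, whose Fourier transform is
$\hat g(\theta)=\ee^{-\theta^\top\Gamma\theta/2}(1-\frac\ii6K[\theta,\theta,\theta])$. By \eqref{moments}, $|K|\le C\eta$ and
\[
 \log\chi(\theta)=-\tfrac12\theta^\top\Gamma\theta-\tfrac\ii6K[\theta,\theta,\theta]+O(\eta^2|\theta|^4).
\]
Consequently, for a small $c_1\in(0,1)$,
\[
 |\chi(\theta)-\hat g(\theta)|\le C\eta^2(|\theta|^4+|\theta|^6)\ee^{-c|\theta|^2},\qquad|\theta|\le c_1/\eta .
\]

For larger $\theta$ we use the unit jumps. Since $w\ge c/(xNL)$, the bound on $\tr\Gamma$ gives $\sum_j1/x_j\le CNL$. By the Cauchy--Schwarz inequality, $\sum_jx_j\ge cN/L$. Thus $\sum_j\Pi_{\alpha^{(j)}}(\{e_r\})\ge cnN/L\ge cb^2/L^2$, and
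\[
 |\chi(\theta)|\le\exp\Bigl\{-\frac{cb^2}{L^2}\sum_{r=1}^d\bigl(1-\cos(\theta_r/b)\bigr)\Bigr\}\le\ee^{-c|\theta|^2/L^2},\qquad\theta\in[-\pi b,\pi b]^d .
\]
As $L\le C\log(1/\eta)$, the integrals of this bound and of $|\hat g|$ over $\{|\theta|>c_1/\eta\}$ are $O(\eta^2)$. Fourier inversion shows that the conditional probability of $\{U/b=y\}$ is $b^{-d}(g(y)+O(\eta^2))$, uniformly over the points $y$ of the shifted lattice that carries $U/b$.

The conditional density $p^*$ of $(U+\Upsilon)/b$ is constant on the cubes of side $1/b$ centered at these points. Let $\bar g$ be the step function equal to $g(y)$ on the cube centered at $y$. We have just shown that $|p^*-\bar g|\le C\eta^2$ everywhere. Also $\|\bar g-g\|\le C/b$, since $|g|+|\nabla g|\le C\ee^{-c|y|^2}$. The integral of $|p^*-\bar g|$ over the ball of radius $\eta^{-1/(2d)}$ is $O(\eta^{3/2})$. Outside this ball, $p^*$ and $|\bar g|$ have mass $O(\eta^2)$; for $p^*$ this is Markov's inequality, the moment of order $4d$ being bounded by \eqref{moments}. Hence $\|p^*-g\|\le C(\eta^{3/2}+1/b)$.

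\emph{Step 3: averaging.} We have $N\PP(x_1<N^{-4/5})\le CN^{-3/5}$. By Step 2 and Proposition \ref{estimates}(iii),
\begin{equation}\label{averaged}
 \Bigl\|p_{N,n}-\EE\phi_\Gamma+\tfrac16\EE\bigl(\one_{\Omega_A}K\cdot\nabla^3\phi_\Gamma\bigr)\Bigr\|
 \le C_A\Bigl(\eta^{3/2}+\frac1b\Bigr)+C\Bigl(N^{-3/5}+\ee^{-c/\delta}+\frac\delta A\Bigr),
\end{equation}
where $C$ and $c$ do not depend on $A$. The term containing $K$ is $O(\eta)=o(1/L)$ for fixed $A$. Letting first $N\wedge n\to\infty$ and then $A\to\infty$ proves the first claim.

Now let $\rho\to\infty$. Then $nN^{-4/5}\to0$, $\eta=n/b$, and $\eta/L\sim\delta'/\sqrt{2\lambda}$ by \eqref{b}. The quantities $\eta^{3/2}$, $1/b=\eta/n$ and $N^{-3/5}$ are all $o(\delta')$. By \eqref{moments} and \eqref{cum},
\begin{gather*}
 \frac{\rho u}\eta|K(1-u/n)|\le C(1\wedge u^{-2}),\\
 \frac{\rho u}\eta K_{r_1r_2r_3}(1-u/n)\to\frac12\int_{J_{r_1}\times J_{r_2}\times J_{r_3}}\ee^{-u(\max_iy_i-\min_iy_i)}\,\dd y
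\end{gather*}
for fixed $u$. Moreover, $N|K(a)|\le C/(bL)=o(\delta')$ for $x>\bar x$. So \eqref{subst} and dominated convergence give
\begin{equation}\label{EK}
 \EE K=\frac{\delta'}{2\sqrt{2\lambda}}\bigl(\Theta+o(1)\bigr),\qquad N\EE|K(\alpha)|=O(\delta'),\qquad
 N\EE\bigl(|K(\alpha^{(1)})|\zeta_1\bigr)=o(\delta'),
\end{equation}
where $\zeta_1:=1\wedge w(\alpha^{(1)})+\one_{\{x_1<N^{-4/5}\}}$. For the last relation, note that $\zeta_1$ is bounded and tends to $0$ for each fixed value of $u=nx_1$.

It remains to replace $\Gamma$ by $D$ in \eqref{averaged}. We have
\[
 \|\one_{\Omega_A}K\cdot\nabla^3\phi_\Gamma-K\cdot\nabla^3\phi_D\|\le C|K|\zeta,\qquad
 \zeta:=1\wedge|\Gamma-D|+\one_{\{\min_{j\le N}x_j<N^{-4/5}\}} .
\]
Let $\zeta'$ be defined as $\zeta$, with the first copy omitted. Then $\zeta\le\zeta_1+\zeta'$, the variable $\zeta'$ is independent of $\alpha^{(1)}$, and $\EE\zeta'\to0$. By exchangeability and \eqref{EK}, $\EE(|K|\zeta)\le N\EE(|K(\alpha^{(1)})|(\zeta_1+\zeta'))=o(\delta')$. Insert this and \eqref{EK} into \eqref{averaged}, and let $A\to\infty$ at the end.
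\proofend

We can now give the leading error term of the Brownian approximation. For $v>0$, let $W_0(v):=D/v^2$. For $0<\rho_*<\infty$, let $W_{\rho_*}(v)$ be the value of $Q(u)/(2\rho_*u)$ at $u=(1\vee\rho_*^{-1/2})v$. Define
\begin{align*}
 \Psi_{\rho_*}&:=\int_0^\infty\Bigl((1\vee\rho_*)\,v\,\bigl(\phi_{D+W_{\rho_*}(v)}-\phi_D\bigr)-\frac{\one_{\{v\ge1\}}}v\cL_D\phi_D\Bigr)\dd v,\qquad0\le\rho_*<\infty,\\
 \Psi_\infty&:=\cL_R\phi_D,\qquad R:=\int_0^\infty\Bigl(\frac{Q(v)}2-\frac{\one_{\{v\ge1\}}}vD\Bigr)\dd v .
\end{align*}
The next proof shows that these integrals converge absolutely.

\begin{Thm}\label{first}
If $N\wedge n\to\infty$ and $\rho\to\rho_*\in[0,\infty]$, then
\[
 p_{N,n}=\phi_D+\frac1L\Psi_{\rho_*}+o\Bigl(\frac1L\Bigr)\qquad\text{in }L^1(\RR^d).
\]
In particular, $\|p_{N,n}-\phi_D\|=O(1/L)$ with no condition on $\rho$.
\end{Thm}

\noindent{\bf Proof of Theorem \ref{first}.}
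By Proposition \ref{lattice}, it is enough to expand $\EE\phi_\Gamma$. We have $\phi_M=\phi_D+\cL_{M-D}\phi_D+O(L^{-2})$ and $N\EE(\omega\one_{\{u\ge u_0\}})=1$. So Proposition \ref{mixture} becomes
\[
 \EE\phi_\Gamma-\phi_D=N\EE\Lambda(\alpha)+o(1/L),\qquad
 \Lambda(a):=\phi_{D+W}-\phi_D-\one_{\{u\ge u_0\}}\,\omega\,\cL_D\phi_D .
\]
Here $\|\Lambda\|\le C(1\wedge w)$ for $u<u_0$, and $\|\Lambda\|\le C(w^2+\omega/u)$ for $u\ge u_0$. The set $\{x>\bar x\}$ therefore contributes $O(1/(NL^2)+1/(nL))=o(1/L)$. In \eqref{subst}, substitute $u=u_0v$ and use $\rho u_0^2=1\vee\rho$:
\[
 LN\EE\Lambda(\alpha)=\int_0^{n\bar x/u_0}(1\vee\rho)\,v\,\Lambda\Bigl(1-\frac{u_0v}n\Bigr)\frac{\psi(1-u_0v/n)}{\psi_1}\,\dd v+o(1).
\]
By the bounds on $\Lambda$ and Proposition \ref{estimates}(i), the integrand has norm at most $C(1\wedge v^{-2})$.

Fix $v$. Then $u_0v/n\to0$ and $(1\vee\rho)v\omega\to1/v$. If $\rho_*=0$, then $u\to\infty$, and $W\to D/v^2$ by Proposition \ref{estimates}(i). If $0<\rho_*<\infty$, then $W\to W_{\rho_*}(v)$ by \eqref{Q} and the continuity of $Q$. If $\rho_*=\infty$, then $u=v$, and \eqref{Q} gives $\rho v(\phi_{D+W}-\phi_D)\to\cL_{Q(v)/2}\phi_D$. Dominated convergence proves the expansion. The last assertion follows by passing to subsequences along which $\rho$ converges in $[0,\infty]$.
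\proofend

The term $\Psi_\infty$ is only a correction of the covariance. The next theorem finds the first non-Gaussian terms in that regime. Put $\Xi_4:=\frac1{32}(\sum_rh_r\partial_r)^4\phi_D$.

\begin{Thm}\label{second}
If $N\wedge n\to\infty$ and $\rho\to\infty$, then
\[
 p_{N,n}=\phi_M+\delta\,\Xi_4+\delta'\,\Xi_3+o(\delta+\delta')\qquad\text{in }L^1(\RR^d).
\]
\end{Thm}

\noindent{\bf Proof of Theorem \ref{second}.}
In view of Propositions \ref{mixture} and \ref{lattice}, we must show that
\begin{equation}\label{fourth}
 N\EE G(W)=\delta\,\Xi_4+o(\delta).
\end{equation}
Consider the range $(\log\rho)/\rho\le u\le1/\log\rho$. Uniformly there, $a^{|k-\ell|}\to1$ for $k,\ell\le nt_d$, $\psi(a)\to\psi_1$, and $w\to0$. Hence $\hW=W=(hh^\top+o(1))/(2\rho u)$ and
\[
 G(W)=\tfrac12\cL_W^2\phi_D+O(w^3)=\frac{\Xi_4+o(1)}{\rho^2u^2}.
\]
By \eqref{subst}, this range contributes $(\Xi_4+o(1))(\log\rho-2\log\log\rho)/(\rho L)=\delta\,\Xi_4+o(\delta)$. Outside it we use $\|G(W)\|\le C(w\wedge1)^2$. The corresponding part of \eqref{ell} equals $(1+2\log\log\rho)/\rho$, and the set $\{x>\bar x\}$ contributes $O(1/N)$. So the rest is $o(\delta)$.
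\proofend

We now show that no other centering or scaling improves these rates. Let
\[
 \Delta^{\mathrm B}:=\inf_{s>0}\|p_{N,n}-\phi_{sD}\|,\qquad
 \Delta^{\mathrm G}:=\inf\bigl\{\|p_{N,n}-g\|:g\text{ is a normal density on }\RR^d\bigr\}.
\]
Let $\cT\subset L^1(\RR^d)$ be the span of the first and second order partial derivatives of $\phi_D$.

\begin{Thm}\label{exact}
As $N\wedge n\to\infty$ in an arbitrary way,
\[
 \Delta^{\mathrm G}\asymp\delta+\delta',\qquad
 \Delta^{\mathrm B}\asymp\begin{cases}\delta+\delta'&\text{if }d=1,\\1/L&\text{if }d\ge2.\end{cases}
\]
More precisely:

\noindent\textup{(i)} if $\rho\to\rho_*<\infty$, then $L\Delta^{\mathrm G}\to\dist(\Psi_{\rho_*},\cT)>0$;

\noindent\textup{(ii)} if $\rho\to\infty$ and $\delta/(\delta+\delta')\to q$, then
$\Delta^{\mathrm G}/(\delta+\delta')\to\dist(q\Xi_4+(1-q)\Xi_3,\cT)>0$;

\noindent\textup{(iii)} if $\rho\to\rho_*\in[0,\infty]$, then $L\Delta^{\mathrm B}\to\inf_{s\in\RR}\|\Psi_{\rho_*}-s\cL_D\phi_D\|$, and this limit is positive unless $d=1$ and $\rho_*=\infty$.
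\end{Thm}

\noindent{\bf Proof of Theorem \ref{exact}.}
Let $g_\nu$ be the normal density with parameter $\nu$ (mean and covariance), and let $g_{\nu_0}=\phi_D$. The map $\nu\mapsto g_\nu\in L^1$ is continuously differentiable. Its derivative $g'$ at $\nu_0$ is injective and has range $\cT$. Suppose that
\[
 p_k=g_{\nu_k}+\epsilon_k(\Psi+o(1)),\qquad\nu_k\to\nu_0,\qquad0<\epsilon_k\to0 .
\]
If $\|p_k-g_{\nu_k'}\|=O(\epsilon_k)$, then $g_{\nu'_k}\to\phi_D$, so $\nu_k'\to\nu_0$. Thus $g_{\nu_k'}-g_{\nu_k}=g'(\nu_k'-\nu_k)+o(|\nu_k'-\nu_k|)$, and injectivity gives $|\nu_k'-\nu_k|=O(\epsilon_k)$. Applied to near minimizers, this shows that $\liminf_k\epsilon_k^{-1}\inf_\nu\|p_k-g_\nu\|\ge\dist(\Psi,\cT)$. The choice $\nu=\nu_k+\epsilon_k\nu_*$ with a suitable fixed $\nu_*$ gives the matching upper bound. The same argument works for the family $(\phi_{sD})_{s>0}$, whose tangent space is spanned by $\cL_D\phi_D$. So the three limits follow from Theorems \ref{first} and \ref{second}.

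It remains to prove positivity. Multiplied by $\ee^{\theta^\top D\theta/2}$, the Fourier transform of an element of $\cT$ is a polynomial of degree at most $2$. For $q\Xi_4+(1-q)\Xi_3$ the same operation gives a polynomial of degree $3$ or $4$, which settles (ii). For $\Psi_{\rho_*}$ with $\rho_*<\infty$, at $\theta=ye_1$ and with $s=y^2/2$, it gives
\[
 \int_0^\infty\Bigl((1\vee\rho_*)\,v\,\bigl(\ee^{-s(W_{\rho_*}(v))_{11}}-1\bigr)+\frac{\one_{\{v\ge1\}}}v\,sh_1\Bigr)\dd v .
\]
This is even in $y$ and strictly convex in $s$, whereas an even polynomial of degree at most $2$ in $y$ is affine in $s$. Hence $\Psi_{\rho_*}\notin\cT$, which settles (i), and (iii) for finite $\rho_*$. If $d\ge2$, then $R_{12}>0$, so $R$ is not a multiple of $D$. This completes (iii).

The orders of magnitude follow by passing to subsequences, since $\delta+\delta'\asymp1/L$ when $\rho$ is bounded. In the remaining case $d=1$, $\rho\to\infty$, use $\Delta^{\mathrm G}\le\Delta^{\mathrm B}\le\|p_{N,n}-\phi_M\|=O(\delta+\delta')$.
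\proofend

\begin{Rem}\label{remark}
(a) If $\rho$ is bounded, then $L=\frac12\log N$ eventually. If $\rho\to\infty$, then $L\sim\log n$, and $\delta'/\delta\sim\sqrt{\rho/n}/\log\rho$ is of order one exactly when $N\asymp n^3\log n$. This gives the INAR(1) column of the table in the Introduction.

(b) The noise moves each coordinate of $U/b$ by less than $1/b=o(\delta+\delta')$. So the expansions of Theorems \ref{first} and \ref{second} integrate to uniform expansions of the distribution function of $U/b$ itself.

(c) By Theorem \ref{first} and \eqref{b}, the finite dimensional distributions of $(\kappa\psi_1NnL)^{-1/2}S^{(N,n)}$ have a Wiener double limit. The inner limits exist by \cite[Propositions 2.1 and 2.2]{NedPap}, so both iterated limits are the same. These are Theorems 2.3 and 2.4 of \cite{NedPap}.

(d) Suppose that $\int_0^1|\psi(a)-\psi_1|(1-a)^{-1}\dd a<\infty$ and that $\rho$ is bounded. Then $b^2=\kappa\psi_1Nn(L+\frac12\log L+O(1))$. If $b$ is replaced by the scaling $(\frac12\kappa\psi_1Nn\log N)^{1/2}$ of \cite{NedPap}, Theorem \ref{first} shows that the $L^1$ distance from $\phi_D$ is asymptotic to $\|\cL_D\phi_D\|\log\log N/\log N$. The scaling $b$ removes the iterated logarithm.
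\end{Rem}

Our last theorem for this model concerns a frozen sequence of coefficients.

\begin{Thm}\label{quenched}
Let $(n_N)_{N\in\NN}$ be a nondecreasing sequence of positive integers tending to infinity, let $b_N:=b_{N,n_N}$, and consider the series
\begin{equation}\label{series}
 \sum_{N=2}^\infty\min\Bigl\{\frac1{N\log N},\ \frac{n_N^2}{(N\log N)^2}\Bigr\}.
\end{equation}
If it converges, then almost surely the conditional law of $b_N^{-1}S^{(N,n_N)}$ given $(\alpha^{(j)})_{j\in\NN}$ converges weakly to the Wiener measure on the Skorokhod space $D(\RR_+,\RR)$. If it diverges, then almost surely the conditional laws of $b_N^{-1}S_1^{(N,n_N)}$ are not tight.
\end{Thm}

For example, if $n_N^2\asymp N\log N/(\log\log N)^s$, then the quenched invariance principle holds exactly for $s>1$.
\medskip

\noindent{\bf Proof of Theorem \ref{quenched}.}
We write $n=n_N$, and add the index $N$ to $W$, $w$ and $\Gamma$. Since $\sum_j\PP(x_j<j^{-4/5})<\infty$, almost surely
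\begin{equation}\label{minx}
 \min_{j\le N}x_j\ge N^{-4/5}\qquad\text{for all large }N .
\end{equation}

\emph{Step 1: the largest variance.} Let $y_N^2$, with $y_N>0$, be the $N$th term of \eqref{series}, and put
\[
 w_N^*(x):=\frac{1\wedge nx}{x^2N\log N}.
\]
For $0<\epsilon\le1$, we have $w^*_N(x)\le\epsilon$ if $x\ge y_N/\epsilon$, and $w^*_N(x)\ge1/\epsilon$ if $x\le\epsilon y_N$. By Proposition \ref{estimates}(i), $w_N\ge cw_N^*$ always, and $w_N\le Cw_N^*$ if $n\ge N^{1/8}$. If $n<N^{1/8}$ and $x\ge N^{-4/5}$, then $w_N\le Cn/(xN)\le CN^{-3/40}$. Recall also that $\PP(x_1\le y)\sim\psi_1y^2/2$ as $y\downarrow0$.

If \eqref{series} diverges, the second Borel--Cantelli lemma gives $x_N\le\epsilon y_N$ infinitely often, for every rational $\epsilon>0$. Therefore
\begin{equation}\label{blowup}
 \limsup_{N\to\infty}\tr\Gamma_N=\infty\qquad\text{a.s.}
\end{equation}
Suppose that \eqref{series} converges. By the monotonicity of $n_N$, we have $y_N\le Cy_{N'}$ whenever $N\le N'\le4N$. So the probability that $x_j<y_N/\epsilon$ for some $j\le N$ and some $N\in[2^k,2^{k+1})$ is at most
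\[
 C\epsilon^{-2}2^ky_{2^{k+1}}^2\le C\epsilon^{-2}\sum_{2^{k+1}\le N'<2^{k+2}}y_{N'}^2 ,
\]
which is summable in $k$. Together with \eqref{minx} this gives
\begin{equation}\label{max}
 \max_{j\le N}w_N(\alpha^{(j)})\to0\qquad\text{a.s.}
\end{equation}

\emph{Step 2: \eqref{max} implies that $\Gamma_N\to D$ almost surely.} Let $\hat x_N:=N^{-1/2}\log N$. Considering separately $n\ge N^{1/8}$ and $n<N^{1/8}$ in Proposition \ref{estimates}(i), we get
\[
 w_N\le\frac C{x^2N\log N}\quad\text{for }x\le\hat x_N,\qquad
 w_N\le\frac C{(\log N)^3}\quad\text{for }x>\hat x_N .
\]
The second bound follows from the first at $x=\hat x_N$, because $(1\wedge nx)/x^2$ is decreasing. Write $\Gamma_N=\Gamma_N'+\Gamma_N''$, where $\Gamma_N'$ collects the terms with $x_j>\hat x_N$. Integrating the first bound,
\[
 N\EE\bigl((w_N\wedge1)\one_{\{x\le\hat x_N\}}\bigr)\le C\frac{\log\log N}{\log N}\to0 .
\]
Hence $\EE\Gamma_N'=M+o(1)\to D$. Each entry of $\Gamma_N'$ is a sum of independent terms bounded by $C(\log N)^{-3}$, and has variance at most $C(\log N)^{-3}$. Bernstein's inequality gives $\PP(|\Gamma_N'-\EE\Gamma_N'|>\epsilon)\le C\exp\{-c_\epsilon(\log N)^3\}$. So $\Gamma_N'\to D$ almost surely.

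Fix $\epsilon\in(0,1)$. By \eqref{max}, almost surely, for all large $k$ and all $N\in[2^k,2^{k+1})$,
\[
 \tr\Gamma_N''\le Z_k:=\sum_{j=1}^{2^{k+1}}\Bigl(\epsilon\wedge\frac C{k2^kx_j^2}\Bigr)\one_{\{x_j\le(k+1)2^{-k/2}\}} .
\]
The same integration as above gives $\EE Z_k\le Ck^{-1}\log k$. The terms of $Z_k$ are independent and lie in $[0,\epsilon]$, so Chernoff's bound yields $\PP(Z_k\ge2\epsilon)\le(\ee\EE Z_k/(2\epsilon))^2$. This is summable. Thus $\limsup_N\tr\Gamma_N''\le2\epsilon$ almost surely, and $\epsilon$ is arbitrary.

\emph{Step 3: the conditional laws.} Let $\chi_N$ be the conditional characteristic function of $U/b_N$, and let $\Gamma_N^\circ$ denote $\Gamma_N$ for $d=1$, $t_1=1$. By \eqref{moments} and \eqref{minx}, almost surely, for large $N$,
\begin{equation}\label{lyap}
 \bigl|\log\chi_N(\theta)+\tfrac12\theta^\top\Gamma_N\theta\bigr|\le CN^{-1/10}|\theta|^3\tr\Gamma_N,\qquad\theta\in\RR^d .
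\end{equation}
If \eqref{series} diverges, choose by \eqref{blowup} a subsequence, depending on the coefficients, along which $\Gamma_N^\circ\to\infty$. By \eqref{lyap}, $S_1^{(N,n)}/(b_N\sqrt{\Gamma^\circ_N})$ is conditionally asymptotically standard normal along it. This excludes tightness.

If \eqref{series} converges, Step 2 and \eqref{lyap} give conditional convergence of the finite dimensional distributions at all rational times, outside one null set. To prove tightness, fix $T$ and let $V$ be the increment of $b_N^{-1}S^{(N,n)}$ over $[k/n,(k+m)/n]\subset[0,T]$, where $k\in\ZZ_+$ and $m\in\NN$. By \eqref{cumbound} and Proposition \ref{estimates}(i), its conditional variance is at most
\[
 \frac C{b_N^2}\sum_{j=1}^N\frac m{x_j}(m\wedge x_j^{-1})\le C_T\frac mn\Gamma_N^\circ .
\]
In the bound for the fourth cumulant, each term acquires the factor $(m\wedge x_j^{-1})^2/b_N^2$. By \eqref{minx}, this factor is at most $mN^{4/5}/b_N^2\le Cm/n$. Hence the conditional fourth moment of $V$ is at most $C_T(m/n)^2(\Gamma_N^\circ+(\Gamma_N^\circ)^2)$, and $\Gamma_N^\circ\to1$. By Kolmogorov's criterion, the linearly interpolated processes are conditionally tight in $C[0,T]$ for every $T$. They differ from the step processes by at most their modulus of continuity at $1/n$. This completes the proof.
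\proofend

\section{Aggregation of randomized AR(1) processes with Gaussian innovations}

Let $X$ now be given by \eqref{AR}, with centered normal innovations of variance $\sigma^2>0$. The conditional covariance at lag $k$ is $\gamma(a)a^k$ with $\gamma(a)=\sigma^2/(1-a^2)$. So \eqref{gamma} holds with $\kappa=\sigma^2$, and $\tau(a)=\sigma^2/(1-a)^2$. We keep the notation of Section \ref{secINAR} with this $\gamma$, except that no noise is added: $p_{N,n}$ is the density of $U/b$. The functions $\Psi_{\rho_*}$ and $\Xi_4$ are unchanged.

Propositions \ref{estimates} and \ref{mixture} remain valid, since their proofs use only \eqref{gamma}. Given the coefficients, $U/b$ is centered normal with covariance $\Gamma$. Proposition \ref{lattice} is therefore replaced by the identity
\begin{equation}\label{identity}
 p_{N,n}=\EE\phi_\Gamma .
\end{equation}

\begin{Thm}\label{ARexact}
Let $N\wedge n\to\infty$. If $\rho\to\rho_*\in[0,\infty]$, then
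\[
 p_{N,n}=\phi_D+\frac1L\Psi_{\rho_*}+o\Bigl(\frac1L\Bigr)\qquad\text{in }L^1(\RR^d).
\]
If $\rho\to\infty$, then $p_{N,n}=\phi_M+\delta\,\Xi_4+o(\delta)$ in $L^1(\RR^d)$. With no condition on $\rho$,
\[
 \Delta^{\mathrm G}\asymp\delta,\qquad
 \Delta^{\mathrm B}\asymp\begin{cases}\delta&\text{if }d=1,\\1/L&\text{if }d\ge2.\end{cases}
\]
Parts \textup{(i)} and \textup{(iii)} of Theorem \ref{exact} hold as stated, and $\Delta^{\mathrm G}/\delta\to\dist(\Xi_4,\cT)>0$ if $\rho\to\infty$.
\end{Thm}

\noindent{\bf Proof of Theorem \ref{ARexact}.}
The proof of Theorem \ref{first} expands $\EE\phi_\Gamma$ using only \eqref{gamma}, and the same is true of \eqref{fourth}. With Proposition \ref{mixture} and \eqref{identity}, this gives both expansions. The proof of Theorem \ref{exact} then applies with $\delta'$ replaced by $0$ and with $q=1$.
\proofend

This gives the AR(1) column of the table. As in Remark \ref{remark}(c), Theorems 3.3 and 3.4 of \cite{NedPap} follow.

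\begin{Thm}\label{ARquenched}
Let $(n_N)_{N\in\NN}$ be a nondecreasing sequence of positive integers tending to infinity. If \eqref{series} converges, then almost surely the conditional law of $b_N^{-1}S^{(N,n_N)}$ given $(\alpha^{(j)})_{j\in\NN}$ converges weakly to the Wiener measure on $D(\RR_+,\RR)$. If \eqref{series} diverges, then almost surely the conditional laws of $b_N^{-1}S_1^{(N,n_N)}$ are not tight.
\end{Thm}

\noindent{\bf Proof of Theorem \ref{ARquenched}.}
Steps 1 and 2 in the proof of Theorem \ref{quenched} rely only on Proposition \ref{estimates}, so they apply without change. In Step 3, the left side of \eqref{lyap} and the fourth cumulant of $V$ vanish. The bound on the variance of $V$ is the same, by \eqref{gamma}.
\proofend

\end{document}
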